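\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}
\title{Exact Minimax Rates for Dynamic Pricing with Adversarially-Censored Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Minimax Rates for Pricing with Censored Demands}
\institute{}
\maketitle

\begin{abstract}
A seller prices a perishable product for $T$ periods. Demand is linear in the price with additive noise, and it is censored by an adversarial inventory. Xu, Wang, Chen and Wang proved $\tilde O(\sqrt T)$ regret when the noise is bounded with a Lipschitz CDF and the inventories satisfy several support conditions. We determine the minimax regret up to a constant factor, for \emph{arbitrary} noise and \emph{adaptive} inventories. If potential demand is nonnegative, as in their model, it is $\Theta(\sqrt T)$, with no logarithmic factor. If demand can also be censored at zero, it is $\Theta(\sqrt{T\log T})$. The latter result extends to $m$-dimensional contexts, where the rate is $\Theta(\sqrt{mT\log(T/m)})$.
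\end{abstract}

\section{Introduction}
A seller who learns to price from sales records sees demand only through a window. The inventory is the top of that window, because a stockout hides how many more units could have been sold. Zero is its bottom, because a day without sales hides how far the price was from attracting a buyer.

Xu, Wang, Chen and Wang \cite{xu} introduced a model in which an adversary sets the top of the window in every period. Their $\tilde O(\sqrt T)$ guarantee requires smoothly distributed, bounded noise. It also requires that demand at the highest price always falls strictly inside the window. These conditions fail in ordinary markets.

\begin{example}[Fish Market]
A stall sells each morning's catch. Bulk orders from restaurants give the demand atoms and a long tail. A small catch can sell out at any admissible price.
\end{example}
\begin{example}[Spare Freight Capacity]
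A carrier sells the space that contract customers leave unused on a daily route. The space varies widely, and on slow days nobody buys any of it.
\end{example}

We ask for the optimal regret in such markets, and whether the two sides of the window have the same cost.

\subsection{Problem Overview}
We use the protocol of \cite{xu}, with the lower side of the window made explicit.

\medskip\noindent
\fbox{\parbox{0.95\textwidth}{For $t=1,2,\ldots,T$:
\begin{enumerate}
\item An adversary, who has seen the past, reveals an inventory $\gamma_t$.
\item The seller posts a price $p_t$.
\item A hidden potential demand $d_t=a-bp_t+N_t$ is drawn.
\item The seller observes the sales $D_t=\min\{\gamma_t,\max\{d_t,0\}\}$ and earns $p_tD_t$. Leftovers are discarded.
\end{enumerate}}}
\medskip

Regret is measured against the best price for each period's inventory. We speak of \emph{single censoring} if potential demand is never negative, and of \emph{dual censoring} in general.

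\subsection{Summary of Contributions}
Our results compare with the main theorem of \cite{xu} as follows.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
 & Censoring\quad & Noise & Inventory & Regret\\
\midrule
\cite{xu} & single & bounded, Lipschitz CDF\quad & oblivious, support conditions\quad & $\tilde O(\sqrt T)$\\
Thms.~\ref{thm:single}, \ref{thm:lower}\quad & single & any with $d_t\ge0$ & adaptive, in $[\gamma_{\min},\gamma_{\max}]$ & $\Theta(\sqrt T)$\\
Thms.~\ref{thm:dual}, \ref{thm:lower} & dual & any & adaptive, in $(0,\gamma_{\max}]$ & $\Theta(\sqrt{T\log T})$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:single} covers every instance of \cite{xu} and removes all $\log T$ factors from their bound. Theorem~\ref{thm:dual} handles four extensions that they left open: unbounded noise, non-Lipschitz noise, dual censoring, and contextual intercepts and slopes. Theorem~\ref{thm:lower} shows that dual censoring is strictly harder than single censoring. There are three obstacles.
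\begin{enumerate}
\item There may be no uncensored price, and the range of informative prices has an unknown scale. We estimate $b$ from an integration-by-parts identity that is valid for every noise law and informative at every scale.
\item Under dual censoring the revenue can have many local maxima, and its shape is infinite-dimensional. We construct an exploration design of \emph{constant} mass that controls the revenue error at all prices and for all noise laws.
\item In the lower bound, the adversary chooses only one number per period. We construct a noise law for which this number can create a tie between two prices at any of $\Omega(\log T)$ scales.
\end{enumerate}

\paragraph{Novelty.} To our knowledge, these are the first bounds for pricing with adversarial inventories that match up to constants, and the first separation between the two kinds of censoring.

\subsection{Paper Structure}
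Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:regret} states the theorems and derives them from lemmas that are proved in the appendix. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude.

\section{Related Works}\label{sec:related}
\paragraph{Pricing with adversarial inventories.} The closest work is \cite{xu}. From it we take the model, the use of random prices to estimate $b$, and the observation that sales and stockout indicators reveal the revenue derivative once $b$ is known. Zhang, Wang and Luo \cite{zwl} allow adaptive inventories and any demand law with monotone expected sales. They prove bounds of $O(T^{2/3}\log^{1/3}T)$ and $\Omega(T^{2/3})$ for that larger class. Their upper bound is the best earlier guarantee we know for our instances outside the assumptions of \cite{xu}. They also point out that, under those assumptions, two uncensored prices identify the whole model. Like them, we read a sale as a family of threshold indicators.

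\paragraph{Pricing with controlled inventories.} Censored demand has been studied more widely when the seller chooses the stock, both without contexts \cite{ccs,cwz} and with i.i.d.\ contexts \cite{hdz}. Such a seller can order more in order to see more. Ours cannot.

\paragraph{Online learning tools.} Our first algorithm ends with online gradient ascent \cite{zink} in a kernel space \cite{ksw}, and it handles the price constraint as in \cite{co,cut}. Its slope estimator is in the spirit of Stein's identity \cite{stein}. Our second algorithm follows the reduction from bandits to online regression by inverse gap weighting \cite{al,fr}. Combining that reduction with a gap-reweighted design is due to Zhu et al.\ \cite{zhu}, for rewards that are linear in known finite-dimensional features. Our model has no such features, so it needs a different design. The regression step combines the online Newton step \cite{hak} with a standard analysis of exponential weights, as in \cite{tz}.

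\paragraph{Lower bounds.} The $\Omega(\sqrt T)$ argument based on an uninformative price is from \cite{br,kz}. Li, Wang and Zhou \cite{lwz} showed that geometrically growing features force an extra $\sqrt{\log T}$ factor in linear contextual bandits. We borrow their multi-scale schedule. What is new is that inventory alone can implement it, with a fixed price set and no features.

\section{Problem Setup}\label{sec:setup}
Throughout, $T\ge2$, and $C$ denotes a universal constant that may change from line to line. We write $\Pi$ for clipping to $[0,1]$, and $\E_t$ for expectation given everything revealed before $p_t$ is chosen.

\subsection{Definitions}
\begin{definition}[Revenue and Regret]
Let $S^*(z)=\Pr[N_t>z]$. The expected revenue in period $t$ is
\[
r_t(p)=p\int_0^{\gamma_t}S^*(y-a+bp)\,dy .
\]
Let $p_t^*$ maximize $r_t$ over the admissible prices. Put $\reg_t=r_t(p_t^*)-r_t(p_t)$ and $Regret=\sum_{t=1}^T\reg_t$.
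\end{definition}

\begin{definition}[Contextual Demand]\label{def:context}
In the contextual problem, the adversary also reveals a context $\bx_t$, and period $t$ uses $(a,b)=f^*(\bx_t)\in[0,1]^2$. The seller knows a number $\alpha\ge0$ and a finite set $\cF$ of maps into $[0,1]^2$. Some $f^\circ\in\cF$ satisfies $\|f^\circ(\bx)-f^*(\bx)\|_1\le\alpha$ for all $\bx$.
\end{definition}
The static problem is a special case: absorb $a$ into the noise, and take $\cF=\{(0,i/T):0\le i\le T\}$ and $\alpha=1/T$.

\subsection{Assumptions}
\begin{assumption}[Boundedness]\label{as:bound}
Prices lie in $[0,1]$, $\gamma_t\in(0,1]$, and $a,b\in[0,1]$. The $N_t$ share an arbitrary unknown law on $\R$, and $N_t$ is independent of everything that precedes it.
\end{assumption}
In the static problem, the bounds only fix units, given known upper bounds on price, slope and inventory. The noise need not be centered or have any moment. The next assumption is used only for the $\Theta(\sqrt T)$ result.

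\begin{assumption}[Single Censoring]\label{as:single}
We have $a-b+N_t\ge0$ almost surely. Also $b\ge\kappa$ and $\gamma_t\ge\kappa$ for a known $\kappa\in(0,1]$.
\end{assumption}
In the notation of \cite{xu}, divide prices by $p_{\max}$ and quantities by $a_{\max}$. Their instances then satisfy both assumptions, with $\kappa=\min\{\gamma_{\min},b_{\min}p_{\max}\}/a_{\max}$.

\section{Algorithm Design}\label{sec:alg}
\subsection{Single Censoring: Locate, Measure, Track}
Algorithm~\ref{alg:lmt} never estimates the whole noise law. STAGE 1 locates an inventory level $\xi$ below which the top price is essentially optimal. STAGE 2 measures $b$ with random markdowns. In this stage, a period's cost is at most, and its information at least, proportional to the excess inventory $(\gamma_t-\xi)_+$. The stage uses the test function
\[
\varphi_w(x,L)=\frac{x(1-x)}{x+w}\cdot\frac{L}{L+x+w}
\]
of the markdown $x$ and the leftover $L$. STAGE 3 tracks the map from inventory to optimal price by kernel gradient ascent. The horizon may end during any stage.

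\begin{algorithm}[ht]
\caption{LMT: Locate, Measure, Track}\label{alg:lmt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\kappa$. Let $n=\lceil\sqrt T\rceil$. Each sum below runs over its own stage.
\STATE \textbf{STAGE 1.} Post $p_t=1$. For each level $y\in\{1/T,2/T,\ldots,1\}$, record $\ind[D_t<y]$ in the first $n$ periods with $\gamma_t\ge y$. A level with $n$ records is \emph{complete}.
\STATE Stop once some complete level has average at least $\kappa/3$. Let $\xi$ be the lowest such level.
\STATE \textbf{STAGE 2.} Let $w_t=(\gamma_t-\xi)_+$. Draw $x_t$ with density $\frac{w_t}{2}(x+w_t)^{-3/2}$ on $(0,1)$, and put the remaining probability on $x_t=0$. Post $p_t=1-x_t$ and observe $L_t=\gamma_t-D_t$.
\STATE If $x_t=0$, set $A_t=B_t=0$. Otherwise set
\[
A_t=2(x_t+w_t)^{3/2}\partial_x\varphi_{w_t}(x_t,L_t),\qquad
B_t=2(x_t+w_t)^{3/2}\partial_L\varphi_{w_t}(x_t,L_t)\,\ind[L_t>0].
\]
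\STATE Stop once $\sum w_t\ge n$. Let $\hat b=\Pi(\sum A_t/\sum B_t)$, or $\hat b=0$ if $\sum B_t=0$.
\STATE \textbf{STAGE 3.} Let $v_t=T^{-1/2}\sum_{s<t}\tilde G_s\,(1+\min\{\gamma_s,\gamma_t\})$ and post $p_t=\Pi(v_t)$.
\STATE Set $G_t=D_t-\hat b\,p_t\ind[D_t<\gamma_t]$ and $\tilde G_t=G_t\,\ind[G_t(v_t-p_t)\le0]$.
\end{algorithmic}
\end{algorithm}

The density in STAGE 2 has mass at most $\sqrt{w_t}\le1$, so the draw is well defined.

\subsection{Dual Censoring: Exploring on Ladders}
Let $\cS$ be the set of nonincreasing functions from $[-1,2]$ to $[0,1]$. A \emph{model} is a triple $M=(a',b',S)\in[0,1]^2\times\cS$. It predicts that demand at price $p$ exceeds $y$ with probability $M_p(y)=S(y-a'+b'p)$. Algorithm~\ref{alg:igw} fits one function $S$ for each $f\in\cF$, and it mixes the resulting models by exponential weights. It explores on the following sets of prices.

\begin{definition}[Ladder]
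Let $A\subset\R$ be finite and $c:A\to(0,\infty)$. The \emph{rank} of $q\in A$ is $\lceil\log_2c(q)\rceil$. A \emph{rung} is a point whose rank is strictly below the rank of every larger point of $A$. The \emph{ladder} of $(A,c)$ is the increasing list of rungs. It ends at $\max A$.
\end{definition}

\begin{algorithm}[ht]
\caption{Ladder-IGW: Inverse Gap Weighting on Ladders}\label{alg:igw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\cF,\epsilon$. Let $P=\{0,1/T,\ldots,1\}$. For $f\in\cF$ let $\omega_1(f)=1/|\cF|$, $S_1^f\equiv0$, $n_0^f\equiv1$.
\FOR{$t=1,\ldots,T$}
\STATE Let $(a_t^f,b_t^f)=f(\bx_t)$, $M^{f,t}=(a_t^f,b_t^f,S_t^f)$ and $\hat r_t(p)=p\sum_f\omega_t(f)\int_0^{\gamma_t}M^{f,t}_p(y)\,dy$.
\STATE Let $\hat p_t$ maximize $\hat r_t$ on $P$. Let $g_t(p)=\epsilon+\hat r_t(\hat p_t)-\hat r_t(p)$ and $\nu_t=\mathit{Design}(\gamma_t,g_t)$.
\STATE Let $\pi_t$ give mass $\epsilon\nu_t(q)/(43g_t(q))$ to each $q\in P$, and add the remaining mass to $\hat p_t$.
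\STATE Post $p_t\sim\pi_t$ and observe $D_t$.
\STATE For each $f$, let $z_t^f=b_t^fp_t-a_t^f$ and $W_t^f=[z_t^f,z_t^f+\gamma_t)$, and update
\begin{align*}
e_t^f(z)&=\big(S_t^f(z)-\ind[D_t>z-z_t^f]\big)\ind[z\in W_t^f], & n_t^f&=n_{t-1}^f+\ind_{W_t^f},\\
S_{t+1}^f&=\mathop{\rm argmin}_{S\in\cS}\int_{-1}^2 n_t^f\,\big(S-S_t^f+e_t^f/n_t^f\big)^2, &
\omega_{t+1}(f)&\propto\omega_t(f)\exp\Big(-\tfrac18\int(e_t^f)^2\Big).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathit{Design}(\gamma,g)$}\label{alg:design}
\begin{algorithmic}[1]
\STATE Let $h=\gamma/4$, $c=\sqrt g$ and $\nu\equiv0$.
\FOR{each integer $i\ge0$ with $A=P\cap[ih,(i+1)h)$ nonempty}
\STATE Let $u_1<u_2<\cdots$ be the ladder of $(A,c)$. Add $\gamma$ to $\nu(u_1)$, and $u_k-u_{k-1}$ to $\nu(u_k)$ for $k\ge2$.
\STATE For $q\in A'=A\setminus\{\max A\}$, let $q^+$ be the first $u_k>q$, and let $c'(q)=\frac{c(q)+c(q^+)}{q^+-q}$.
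\STATE Let $q_1<q_2<\cdots$ be the ladder of $(A',c')$. Add $\lambda_k$ to both $\nu(q_k)$ and $\nu(q_k^+)$, where $\lambda_1=\gamma$ and $\lambda_k=\max\{q_k-q_{k-1},\,q_k^+-q_{k-1}^+\}$ for $k\ge2$.
\STATE Reflect $A$ and $c$ about the midpoint of the block, repeat the last three steps, and add the resulting masses to the corresponding original prices.
\ENDFOR
\STATE \textbf{Output} $\nu$.
\end{algorithmic}
\end{algorithm}

Each $S_t^f$ is a step function with $O(t)$ pieces, and its update is a weighted isotonic regression. The running time is therefore polynomial in $T$ and $|\cF|$.

\paragraph{Technical Highlights.} Raising the price slides the observation window along the noise distribution. The first ladder pays to see each newly exposed strip, in proportion to its width. The second ladder pays for pairs of prices that detect an error in the slope. Both payments telescope, so the design costs no logarithmic factor.

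\section{Regret Analysis}\label{sec:regret}
\begin{theorem}[Single Censoring]\label{thm:single}
Under Assumptions~\ref{as:bound} and~\ref{as:single}, for every $\delta\in(0,1)$, LMT satisfies
\[
Regret\le C\kappa^{-3}\sqrt T\,\log(e/\delta)
\]
with probability at least $1-\delta$. Consequently $\E[Regret]\le C\kappa^{-3}\sqrt T$.
\end{theorem}

\begin{theorem}[Dual Censoring]\label{thm:dual}
Let $\delta\in(0,1)$, $\cL=\log(|\cF|T/\delta)+\alpha T$ and $\epsilon=\sqrt{\cL/T}$. Under Assumption~\ref{as:bound} alone, Ladder-IGW satisfies $Regret\le C\sqrt{T\cL}$ with probability at least $1-\delta$. In the static problem this is $C\sqrt{T\log(T/\delta)}$, and the choice $\delta=1/T$ gives $\E[Regret]\le C\sqrt{T\log T}$.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal $c_0>0$ such that, for all sufficiently large $T$, every policy has:
\begin{enumerate}
\item $\E[Regret]\ge c_0\sqrt T$ on some static instance satisfying Assumptions~\ref{as:bound} and~\ref{as:single} with $\kappa=1/2$;
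\item $\E[Regret]\ge c_0\sqrt{T\log T}$ on some static instance satisfying Assumption~\ref{as:bound}, with $b\ge1/2$ and all $\gamma_t\ge1/4$.
\end{enumerate}
In both parts the inventories are fixed in advance, and the noise law is known and bounded, with a Lipschitz CDF.
\end{theorem}
Thus the extra logarithm is caused by censoring at zero. It needs neither rough noise, nor small inventories, nor an adaptive adversary.

\begin{corollary}[Linear Contexts]\label{cor}
Let $\bx_t\in\R_+^m$ with $\|\bx_t\|_1\le1$, and let $f^*(\bx)=(\langle\theta,\bx\rangle,\langle\vartheta,\bx\rangle)$ with unknown $\theta,\vartheta\in[0,1]^m$. For $T\ge Cm$, the minimax expected regret is $\Theta(\sqrt{mT\log(T/m)})$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:single}}
The proof has three parts: the shape of the revenue, the cost of estimating $b$, and the regret of gradient ascent. Let $Y=a-b+N_1\ge0$ have the law of the demand at the top price, and define
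\begin{gather*}
H(y)=\Pr[Y<y],\qquad s_\gamma(p)=\E\min\{\gamma,Y+b(1-p)\},\\
r_\gamma(p)=p\,s_\gamma(p),\qquad \nabla_\gamma(p)=s_\gamma(p)-bp\,H(\gamma-b(1-p)).
\end{gather*}

\begin{lemma}[Revenue Function]\label{lem:rev}
For $\gamma\in[\kappa,1]$ and $p,q\in[0,1]$:
\begin{enumerate}
\item $r_\gamma$ is concave, and $r_\gamma(q)-r_\gamma(p)\le\nabla_\gamma(p)(q-p)$.
\item The maximizer $p^*(\gamma)$ is unique, and $r_\gamma(p^*(\gamma))-r_\gamma(p)\ge\frac\kappa4(p-p^*(\gamma))^2$.
\item The map $\gamma\mapsto p^*(\gamma)$ is $(4/\kappa)$-Lipschitz.
\item If $H(y)\le\kappa/2$, then $r_\gamma(p^*(\gamma))-r_\gamma(p)\le(\gamma-y)_++(1-p)$.
\end{enumerate}
\end{lemma}
None of these properties needs smooth noise. Property 4 bounds the cost of the first two stages.

\begin{lemma}[Estimation of $b$]\label{lem:b}
Let $\Lambda=\log(e/\delta)$, and suppose $n\ge C_0\kappa^{-3}\Lambda$ for a large universal constant $C_0$. With probability at least $1-\delta/2$, STAGES 1 and 2 incur regret at most $Cn$ and, if STAGE 2 ends, $(\hat b-b)^2\le C\Lambda/(\kappa^2n)$.
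\end{lemma}
Property 3 places the optimal policy in a Sobolev ball, where gradient ascent needs no discretization.

\begin{lemma}[Tracking]\label{lem:track}
On every sample path, $\sum_tG_t(p_t^*-p_t)\le10\kappa^{-2}\sqrt T$, where the sum is over STAGE 3.
\end{lemma}

We now combine the lemmas. If $n<C_0\kappa^{-3}\Lambda$, the claimed bound follows from $Regret\le T$, so assume otherwise. In STAGE 3 we have $|\E_tG_t-\nabla_{\gamma_t}(p_t)|\le|\hat b-b|$. Properties 1 and 2 give
\begin{align*}
\reg_t&\le\E_t[G_t](p_t^*-p_t)+|\hat b-b|\,|p_t^*-p_t|\\
&\le\E_t[G_t](p_t^*-p_t)+\tfrac2\kappa(\hat b-b)^2+\tfrac12\reg_t .
\end{align*}
Since $|G_t|\le1$, Azuma's inequality gives $\sum_t(\E_tG_t-G_t)(p_t^*-p_t)\le C\sqrt{T\Lambda}$ with probability at least $1-\delta/2$. By Lemmas~\ref{lem:b} and~\ref{lem:track}, with probability at least $1-\delta$,
\[
Regret\le Cn+20\kappa^{-2}\sqrt T+C\sqrt{T\Lambda}+\frac{CT\Lambda}{\kappa^3n}\le C\kappa^{-3}\sqrt T\Lambda .
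\]
The algorithm does not depend on $\delta$, so integrating the tail bounds the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}
The main step says that two models which agree on the design agree on expected sales at every price.

\begin{lemma}[Ladder Design]\label{lem:design}
Let $\gamma\in(0,1]$, $g:P\to(0,\infty)$ and $\nu=\mathit{Design}(\gamma,g)$. Then $\sum_q\nu(q)\le43$. For any two models $M,M'$, put
\[
E(q)^2=\int_0^\gamma(M_q-M'_q)^2,\qquad \cE^2=\sum_{q\in P}\frac{\nu(q)E(q)^2}{g(q)}.
\]
Then $\big|\int_0^\gamma(M_p-M'_p)\big|\le88\sqrt{g(p)}\,\cE$ for every $p\in P$.
\end{lemma}

Let $E_{f,t}(q)$ and $\cE_{f,t}$ denote these quantities in period $t$, for $M^{f,t}$ and the true model. Put $V_t=\sum_{f,q}\omega_t(f)\pi_t(q)E_{f,t}(q)^2$. The next lemma shows that the unknown noise law costs only as much as one scalar parameter.

\begin{lemma}[Estimation Error]\label{lem:est}
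With probability at least $1-\delta/2$, $\sum_tV_t\le C\cL$.
\end{lemma}

The mass bound and $g_t\ge\epsilon$ show that $\pi_t$ is a probability distribution. Its definition gives
\[
\sum_q\pi_t(q)\big(\hat r_t(\hat p_t)-\hat r_t(q)\big)\le\epsilon,
\qquad \sum_f\omega_t(f)\cE_{f,t}^2\le\frac{43V_t}{\epsilon}.
\]
For each $p\in P$, Lemma~\ref{lem:design} and the inequality $88\sqrt g\,\cE\le g+44^2\cE^2$ yield
\[
r_t(p)\le\hat r_t(p)+g_t(p)+CV_t/\epsilon=\hat r_t(\hat p_t)+\epsilon+CV_t/\epsilon .
\]
By Cauchy--Schwarz, $\sum_q\pi_t(q)(\hat r_t(q)-r_t(q))\le\sqrt{V_t}\le\epsilon+V_t/\epsilon$. Finally, $r_t$ is $2$-Lipschitz, so the grid loses at most $2/T$. Adding these bounds,
\[
\E_t[\reg_t]\le2/T+3\epsilon+CV_t/\epsilon .
\]
Sum over $t$, and apply Lemma~\ref{lem:est} and Azuma's inequality. With probability at least $1-\delta$,
\[
Regret\le2+3\epsilon T+C\cL/\epsilon+\sqrt{2T\log(2/\delta)}\le C\sqrt{T\cL}.
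\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Part 1 adapts a known argument and is proved in Appendix~\ref{app:sqrt}. For Part 2, take $a=b$ and write $x=1-p$. The potential demand is then $N_t+bx$, and the revenue is
\[
R_{b,\gamma}(x)=(1-x)\int_0^\gamma S^*(y-bx)\,dy .
\]
The next lemma lets the adversary ask whether $b$ exceeds a chosen value $\bar b$, using markdowns of a chosen size $h$.

\begin{lemma}[Ties at Every Scale]\label{lem:tie}
There are a bounded noise law with Lipschitz CDF and a constant $c_1>0$ with the following property. For every sufficiently small $h\in\{2^{-i}:i\in\mathbb N\}$ and every $\bar b\in[1-h^3,1]$, there are $\gamma\in[1/4,1/2]$ and $\tau>0$ such that the following hold for all $b,b'\in[1-h^3,1]$ and $x\in[0,1]$. Here $\ell_b(x)=\max R_{b,\gamma}-R_{b,\gamma}(x)$.
\begin{enumerate}
\item $x^2\le C(h^2+\ell_b(x)/h)$.
\item $\ell_b(x)\ge c_1h|b-\bar b|$ if $b>\bar b$ and $x<\tau$, or if $b<\bar b$ and $x\ge\tau$.
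\item The KL divergence between the sales laws at $x$ under $b$ and $b'$ is at most $C(b-b')^2x^2$.
\end{enumerate}
\end{lemma}

Use $J=\lfloor\frac1{20}\log_4T\rfloor$ epochs of $n=\lfloor T/J\rfloor$ periods each, followed by inventory $1/2$ in any remaining periods. For a small constant $\eta\in(0,1)$ and $\sigma\in\{\pm1\}^J$, let
\[
h_j=4^{j-2J},\qquad\Delta_j=\frac{\eta}{h_j\sqrt n},\qquad
\bar b_j=1-2\Delta_1+\sum_{i<j}\sigma_i\Delta_i,\qquad b_\sigma=\bar b_{J+1}.
\]
Note that $h_1\ge T^{-1/10}$ and $h_J\to0$. For large $T$ we therefore have $4\Delta_1\le h_1^3$ and $\sqrt{T\log T}\le nh_1^3$. Since $\Delta_{j+1}=\Delta_j/4$, all these slopes lie in $[1-h_1^3,1]$, and $\sigma_j(b_\sigma-\bar b_j)\ge\frac23\Delta_j$.

Instance $\sigma$ has slope $b_\sigma$. In epoch $j$ it uses the inventory that Lemma~\ref{lem:tie} assigns to $(h_j,\bar b_j)$. This inventory and its threshold $\tau_j$ depend only on $\sigma_1,\ldots,\sigma_{j-1}$.

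We may assume that the expected regret is at most $\sqrt{T\log T}$ on every instance. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Their inventories agree through epoch $j$, and their slopes differ by $2\Delta_j$. By the chain rule and Properties 3 and 1, the KL divergence between their histories through epoch $j$ is at most
\[
C\Delta_j^2\Big(n\sum_{i\le j}h_i^2+\frac{\sqrt{T\log T}}{h_1}\Big)\le C\Delta_j^2\,nh_j^2=C\eta^2 .
\]
Fix $\eta$ so that Pinsker's inequality bounds the total variation distance by $1/2$. In each period of epoch $j$, the two probabilities of choosing the wrong side of $\tau_j$ then sum to at least $1/2$. By Property 2, the two expected losses sum to at least $c_1\eta/(3\sqrt n)$. Averaging over $\sigma$ and summing over the $Jn$ periods gives regret at least $c_1\eta J\sqrt n/6=\Omega(\sqrt{T\log T})$. \qed

\subsection{Proof of Corollary~\ref{cor}}
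A grid of spacing at most $m/T$ in each coordinate gives $\alpha=m/T$ and $|\cF|\le(T/m+2)^{2m}$. With $\delta=1/T$ we get $\cL\le Cm\log(eT/m)$, because $\log T\le m\log(eT/m)$. Theorem~\ref{thm:dual} now gives the upper bound.

For the lower bound, show the $i$-th unit vector throughout the $i$-th of $m$ segments of length $\lfloor T/m\rfloor$, and use the noise of Lemma~\ref{lem:tie}. Once the earlier segments are fixed, their history does not depend on $(\theta_i,\vartheta_i)$. In segment $i$ the seller thus runs a randomized policy for the static problem. Choose $\theta_i=\vartheta_i$ and the inventories by Part 2 of Theorem~\ref{thm:lower}, one segment at a time, and add the $m$ bounds. \qed

\section{Discussions}\label{sec:disc}
\paragraph{Source of the Separation.} Under single censoring, revenue falls quadratically around a unique optimum, so estimating $b$ once to accuracy $T^{-1/4}$ is enough. Censoring at zero adds a convex term to expected sales, which permits ties between separated prices. The adversary can then demand further digits of $b$ in $\Omega(\log T)$ successive epochs.

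\paragraph{Constants and Computation.} We do not claim that the factor $\kappa^{-3}$ is optimal. Theorem~\ref{thm:dual} avoids it at the cost of $\sqrt{\log T}$. Both algorithms take polynomial time in the static problem, but the grid in Corollary~\ref{cor} is exponential in $m$.

\paragraph{Non-linear Demand Curves.} Lemma~\ref{lem:design} uses the fact that price shifts the noise at constant speed. We do not settle the rate for smooth non-linear curves that is conjectured in \cite{xu}.

\section{Conclusions}\label{sec:concl}
For linear demand under adversarial inventories, the minimax regret is $\Theta(\sqrt T)$ with single censoring and $\Theta(\sqrt{T\log T})$ with dual censoring. Neither rate requires smooth noise, light tails, or a price at which demand is fully visible.

\appendix
\section{Proof Details}

\subsection{Proof of Lemma~\ref{lem:rev}}
\emph{Property 1.} The function $s_\gamma$ is concave and Lipschitz, with derivative $-bH(\gamma-b(1-p))$ almost everywhere. Hence $r_\gamma(p)=\int_0^p\nabla_\gamma$. The function $\nabla_\gamma$ is nonincreasing, which proves the claim. Note also that $\nabla_\gamma\in[-b,1]$.

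\smallskip\noindent\emph{Property 2.} Let $p^*$ be a maximizer and $r^*$ its value. Since $Y\ge0$, we have $r^*\ge r_\gamma(1/2)\ge\frac12\min\{\gamma,b/2\}\ge\kappa/4$, so $p^*>0$. The concave function $s_\gamma$ lies below $r^*/p$ and touches it at $p^*$. For $\lambda\in(0,1)$, therefore,
\[
s_\gamma(p)-s_\gamma(p^*)\le\frac1\lambda\Big(\frac{r^*}{p^*+\lambda(p-p^*)}-\frac{r^*}{p^*}\Big).
\]
Let $\lambda\to0$ and multiply by $p$. This gives $r_\gamma(p)\le r^*-r^*(p-p^*)^2/(p^*)^2$, and $p^*\le1$.

\smallskip\noindent\emph{Property 3.} Let $\gamma'=\gamma+\Delta$ with $\Delta>0$, and let $p=p^*(\gamma)$ and $p'=p^*(\gamma')$. We have $\nabla_{\gamma'}\le\nabla_\gamma+\Delta$. If $p'>p$, then
\[
0\le r_{\gamma'}(p')-r_{\gamma'}(p)\le-\tfrac\kappa4(p'-p)^2+\Delta(p'-p),
\]
so $p'-p\le4\Delta/\kappa$.

For the other direction, suppose that $p'<q<p-\Delta/b$ for some $q$. Properties 1 and 2 give $\nabla_{\gamma'}(q)<0<\nabla_\gamma(q+\Delta/b)$. However, $s_{\gamma'}(q)=s_\gamma(q+\Delta/b)+\Delta$, and $H$ has the same argument in both gradients. So $\nabla_{\gamma'}(q)\ge\nabla_\gamma(q+\Delta/b)$, a contradiction. Hence $p-p'\le\Delta/b\le\Delta/\kappa$.

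\smallskip\noindent\emph{Property 4.} If $b(1-q)\ge(\gamma-y)_+$, then $H(\gamma-b(1-q))\le\kappa/2$. In that case $s_\gamma(q)\ge\gamma(1-\kappa/2)\ge\kappa/2$, so $\nabla_\gamma(q)\ge0$. The remaining prices form an interval of length at most $(\gamma-y)_+/b$, on which $\nabla_\gamma\ge-b$. Thus $r^*-r_\gamma(1)\le(\gamma-y)_+$. Finally, $\nabla_\gamma\le1$ gives $r_\gamma(1)-r_\gamma(p)\le1-p$. \qed

\subsection{Proof of Lemma~\ref{lem:b}}
\emph{STAGE 1.} Whether period $t$ is recorded for level $y$ is decided before $N_t$ is drawn. The records for $y$ are therefore an initial segment of an i.i.d.\ Bernoulli$(H(y))$ sequence. By Hoeffding's inequality, every complete average is within $\kappa/6$ of its mean, except with probability $2Te^{-n\kappa^2/18}$. The hypothesis gives $n\kappa^2\ge\max\{C_0\Lambda,\,C_0^{2/3}n^{1/3}\}$, so this probability is at most $\delta/4$. We work on the good event, and we regard level $0$, where $H(0)=0$, as complete.

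The complete levels always form an initial segment of the grid. Let $y_t$ be the highest one at the start of period $t$ of this stage. The stage has not stopped, so $H(y_t)\le\kappa/2$. Property 4 gives $\reg_t\le(\gamma_t-y_t)_+\le(1+k_t)/T$, where $k_t$ is the number of records made in period $t$. Since $\sum k_t\le nT$, the stage costs at most $n+1$. If it stops, then
\begin{equation}\label{eq:xi}
H(\xi)\ge\kappa/6\qquad\text{and}\qquad H(\xi-1/T)\le\kappa/2 .
\end{equation}

\smallskip\noindent\emph{STAGE 2.} Consider a period with $w=w_t>0$; in the other periods $x_t=A_t=B_t=0$. Direct differentiation gives
\[
\partial_L\varphi_w=\frac{x(1-x)}{(L+x+w)^2}\in\Big[0,\frac1{x+w}\Big],\qquad|\partial_x\varphi_w|\le\frac3{x+w}.
\]
Hence $|A_t|+B_t\le8\sqrt{x_t+w}\le12$. Integrating against the density of $x_t$,
\begin{equation}\label{eq:var}
\E_t(|A_t|+B_t)^2\le64w,\qquad \E_tx_t^2\le\E_tx_t\le w .
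\end{equation}

Condition also on $\rho=\gamma_t-(a-b+N_t)$, which is independent of the draw of $x_t$. The leftover at markdown $x$ is $L(x)=(\rho-bx)_+$. The map $x\mapsto\varphi_w(x,L(x))$ is Lipschitz and vanishes at $0$ and $1$. Its derivative is $\partial_x\varphi_w-b\,\partial_L\varphi_w\ind[L>0]$ almost everywhere. The conditional mean of $A_t-bB_t$ is $w$ times the integral of this derivative, so
\[
\E_t[A_t-bB_t]=0 .
\]
By \eqref{eq:xi}, we have $w<\rho\le1$ with probability at least $\kappa/6$. In that case every $x\le\rho/2$ satisfies $L(x)>0$, $1-x\ge1/2$ and $L(x)+x+w\le5\rho/2$. The conditional mean of $B_t$ is then at least $w\int_0^{\rho/2}\frac{x/2}{(5\rho/2)^2}dx=w/100$. Thus $\E_tB_t\ge\kappa w/600$.

We use Freedman's inequality \cite{freed} in the following form. A martingale started at zero, with increments bounded by $K$ and total conditional variance at most $V$, ends within $\sqrt{2Vu}+Ku$ of zero with probability at least $1-2e^{-u}$. Here $\sum w_t\le n+1$ and $\Lambda\le n$. By \eqref{eq:var}, with probability at least $1-\delta/4$,
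\[
\Big|\sum(A_t-bB_t)\Big|\le C\sqrt{n\Lambda},\qquad
\sum B_t\ge\frac{\kappa}{600}\sum w_t-C\sqrt{n\Lambda},\qquad\sum x_t\le Cn .
\]
By Property 4 and \eqref{eq:xi}, the stage costs at most $\sum(w_t+1/T+x_t)\le Cn$. If it ends, then $\sum w_t\ge n$, so $\sum B_t\ge\kappa n/1200$ for large $C_0$. Dividing gives $|\hat b-b|\le C\sqrt{\Lambda/n}/\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
Let $\Psi(\gamma)=(1,\ind_{[0,\gamma]})\in\R\oplus L^2[0,1]$. Then $\langle\Psi(\gamma),\Psi(\gamma')\rangle=1+\min\{\gamma,\gamma'\}\le2$. We have $v_t=\langle\theta_t,\Psi(\gamma_t)\rangle$, where $\theta_t=T^{-1/2}\sum_{s<t}\tilde G_s\Psi(\gamma_s)$.

By Property 3, $p^*(\gamma)=\langle\theta^*,\Psi(\gamma)\rangle$ on $[\kappa,1]$, where $\theta^*=(p^*(\kappa),(p^*)'\ind_{[\kappa,1]})$ and $\|\theta^*\|^2\le1+16/\kappa^2$. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping,
\[
\sum_t\tilde G_t(p_t^*-v_t)\le\tfrac12\|\theta^*\|^2\sqrt T+\sqrt T\le10\kappa^{-2}\sqrt T .
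\]
It remains to check that $G_t(p_t^*-p_t)\le\tilde G_t(p_t^*-v_t)$. This is immediate if $G_t(v_t-p_t)\le0$. Otherwise $\tilde G_t=0$, and $G_t$ has the sign of $v_t-p_t$. The projection satisfies $(v_t-p_t)(p_t^*-p_t)\le0$, so the left side is nonpositive. \qed

\subsection{Proof of Lemma~\ref{lem:design}}
\emph{Mass.} In one block, the first ladder adds at most $\gamma+h$, and the second adds at most $2(\gamma+2h)$. With the reflection, the block receives at most $34h$. There are at most $1/h+1$ blocks and $h\le1/4$, so the total is at most $43$.

\smallskip\noindent\emph{A property of ladders.} If $u_1<u_2<\cdots$ is the ladder of any pair $(A,c)$, and $u_k$ is the first rung at or above $p\in A$, then
\begin{equation}\label{eq:ladder}
c(u_1)+\cdots+c(u_k)\le4c(p).
\end{equation}
Indeed, ranks strictly increase along the ladder. The largest point of minimal rank in $A\cap[p,\infty)$ is a rung, so the rank of $u_k$ is at most the rank $i$ of $p$. The sum is thus at most $2^{i+1}<4c(p)$.

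\smallskip\noindent\emph{Coordinates.} Translate the block containing $p$ so that $A\subset[0,h]$. After absorbing constants and extending to $\R$, we may write $M_q(y)=S(y+\beta q)$ and $M'_q(y)=S'(y+\beta'q)$, with $S,S'$ nonincreasing. By symmetry, assume $\Delta=\beta-\beta'\ge0$. Define
\[
\phi_q(z)=S(z+\Delta q)-S'(z),\qquad I_q=[\beta'q,\ \gamma+\beta'q].
\]
Then $(M_q-M'_q)(y)=\phi_q(y+\beta'q)$, so we must bound $\int_{I_p}\phi_p$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big|\int_Z\phi_q\Big|\le\sqrt{\nu(q)}\,E(q)\le c(q)\cE
\qquad\text{for every interval $Z\subset I_q$ with $|Z|\le\nu(q)$.}
\end{equation}
Let $z_0=(\gamma+\beta'h)/2\in[2h,\frac52h]$. Every $I_q$ contains $[h,4h]$. We first bound the upper part $U(q)=\int_{z_0}^{\gamma+\beta'q}\phi_q$.

\smallskip\noindent\emph{Step 1: the slope error.} For $q\in A'$, define
\[
\Sigma_q(z)=\int_0^1S\big(z+\Delta((1-v)q+vq^+)\big)\,dv,\qquad
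\mu(q)=\Delta\big[S(z_0)-\Sigma_q(\gamma+\beta'q)\big].
\]
The map $q\mapsto q^+$ is nondecreasing, and hence so is $\mu$. The function $S'$ cancels in $\phi_q-\phi_{q^+}$, so for $z_1\le z_2$,
\begin{equation}\label{eq:id}
\int_{z_1}^{z_2}(\phi_q-\phi_{q^+})=\Delta(q^+-q)\big[\Sigma_q(z_1)-\Sigma_q(z_2)\big]\ge0 .
\end{equation}
Put $y_k=\gamma+\beta'q_k$. If $h\le z\le y_k$ and $y_k-z\le\lambda_k$, then \eqref{eq:cs} applies to $[z,y_k]$ at both $q_k$ and $q_k^+$. With \eqref{eq:id}, this gives
\begin{equation}\label{eq:pair}
\Delta\big[\Sigma_{q_k}(z)-\Sigma_{q_k}(y_k)\big]\le c'(q_k)\cE .
\end{equation}
For $k=1$, take $z=z_0-h$. Since $S(z_0)\le\Sigma_{q_1}(z_0-h)$, we obtain $\mu(q_1)\le c'(q_1)\cE$.

For $k\ge2$, take $z=y_k-\lambda_k\ge3h$. For each $v$, the argument of $S$ in $\Sigma_{q_k}(y_k)$ exceeds the one in $\Sigma_{q_{k-1}}(y_{k-1})$ by at most $(\beta'+\Delta)\lambda_k\le\lambda_k$. So $\Sigma_{q_{k-1}}(y_{k-1})\le\Sigma_{q_k}(z)$, and \eqref{eq:pair} gives $\mu(q_k)-\mu(q_{k-1})\le c'(q_k)\cE$.

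Now let $q\in A'$, and let $q_k$ be the first rung of the second ladder at or above $q$. By \eqref{eq:ladder} applied to $(A',c')$,
\begin{equation}\label{eq:mu}
\mu(q)\le\mu(q_k)\le\cE\sum_{i\le k}c'(q_i)\le4c'(q)\cE .
\end{equation}

\smallskip\noindent\emph{Step 2: moving along the first ladder.} For $q\in A'$,
\[
U(q)-U(q^+)=\int_{z_0}^{\gamma+\beta'q}(\phi_q-\phi_{q^+})-\int_{\gamma+\beta'q}^{\gamma+\beta'q^+}\phi_{q^+}.
\]
By \eqref{eq:id} and $\Sigma_q(z_0)\le S(z_0)$, the first integral lies in $[0,(q^+-q)\mu(q)]$. The first ladder ensures $\nu(q^+)\ge q^+-q$, so \eqref{eq:cs} bounds the second integral. With \eqref{eq:mu},
\begin{equation}\label{eq:step}
|U(q)-U(q^+)|\le\big(4c(q)+5c(q^+)\big)\cE .
\end{equation}
Also $|U(u_1)|\le c(u_1)\cE$, because $\nu(u_1)\ge\gamma$. Let $u_k$ be the first rung at or above $p$. Apply \eqref{eq:step} to $u_1,\ldots,u_{k-1}$, and also to $p$ if $p<u_k$. By \eqref{eq:ladder},
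\[
|U(p)|\le\Big(4c(p)+10\sum_{i\le k}c(u_i)\Big)\cE\le44\,c(p)\cE .
\]

\smallskip\noindent\emph{Step 3: the lower part.} The functions $\tilde S(z)=1-S(\gamma+\beta h-z)$ and $\tilde S'(z)=1-S'(\gamma+\beta'h-z)$ are nonincreasing. With the same slopes, they satisfy
\[
\tilde\phi_{h-q}(\gamma+\beta'h-z)=-\phi_q(z).
\]
This reflection fixes $z_0$ and maps $I_q$ onto $I_{h-q}$. It preserves $E$ and exchanges the lower and upper parts. Steps 1 and 2, applied to the reflected ladders, give $|\int_{\beta'p}^{z_0}\phi_p|\le44\,c(p)\cE$. Adding the two parts proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
For a model $M$, let $\ell_t(M)=\int_0^{\gamma_t}(M_{p_t}(y)-\ind[D_t>y])^2dy$. Then $\ell_t(M^{f,t})=\int(e_t^f)^2$. Let $M^{*,t}$ be the true model, and let $X_t^f=\ell_t(M^{f,t})-\ell_t(M^{*,t})$.

\smallskip\noindent\emph{The candidate $f^\circ$.} Drop the superscript $f^\circ$. Let $Q_t=S_t-S^*$ and $\|Q\|_t^2=\int_{-1}^2n_tQ^2$. The set $\cS$ is closed and convex, and it contains $S^*$. The projection therefore satisfies
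\[
\|Q_{t+1}\|_t^2\le\|Q_t-e_t/n_t\|_t^2\le\|Q_t\|_{t-1}^2-\int_{W_t}(2e_tQ_t-Q_t^2)+\int_{W_t}\frac1{n_t}.
\]
The middle integral equals $\ell_t(M^{f^\circ,t})-\ell_t(f^\circ(\bx_t),S^*)$. By telescoping, these differences sum to at most $3+3\log(T+1)$.

Shifting $S^*$ by at most $\alpha$ changes it by at most $\alpha$ in $L^1$. Hence $\ell_t(f^\circ(\bx_t),S^*)-\ell_t(M^{*,t})\le2\alpha$. On every sample path,
\begin{equation}\label{eq:best}
\sum_tX_t^{f^\circ}\le3+3\log(T+1)+2\alpha T .
\end{equation}

\smallskip\noindent\emph{Aggregation.} For $0\le y<\gamma_t$, the conditional mean of $\ind[D_t>y]$ given $p_t$ is $M^{*,t}_{p_t}(y)$. So $\E_t[X_t^f\mid p_t]=E_{f,t}(p_t)^2$. Moreover $|X_t^f|\le\min\{1,2E_{f,t}(p_t)\}$. Let $Z_t=\sum_f\omega_t(f)e^{-X_t^f/8}$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E_tZ_t\le1-\frac{V_t}8+\frac{4V_t}{64}\le e^{-V_t/16}.
\]
Thus $\prod_{s\le t}Z_se^{V_s/16}$ is a nonnegative supermartingale. By Markov's inequality, its final value is at most $2/\delta$ with probability at least $1-\delta/2$. The weight update gives
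\[
\prod_tZ_t=\frac1{|\cF|}\sum_f\exp\Big(-\frac18\sum_tX_t^f\Big)\ge\frac1{|\cF|}\exp\Big(-\frac18\sum_tX_t^{f^\circ}\Big).
\]
On that event, $\sum_tV_t\le16\log(2|\cF|/\delta)+2\sum_tX_t^{f^\circ}$, and \eqref{eq:best} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tie}}
\emph{The noise.} Fix a smooth $\chi_0$ with compact support in $(1,2)$, such that $|\chi_0|\le1/2$ and $\chi_0''\ge20$ on some interval $[\zeta_1,\zeta_2]$ with $1<\zeta_1<\zeta_2<2$. Let
\[
\chi(x)=\sum_{i\ge i_0}8^{-i}\chi_0(2^ix).
\]
The summands have disjoint supports. Hence $|\chi(x)|\le|x|^3/2$, and $|\chi^{(k)}(x)|\le C|x|^{3-k}$ for $k\le3$ and $x\ne0$. So $\chi$ is twice differentiable and $\chi''$ is Lipschitz. Fix $i_0\ge3$ so large that $|\chi''|\le1$; then $\chi$ is supported in $[0,1/4]$. Define
\[
S^*(z)=\frac{31}{96}-\frac{3z}8+\frac{z^2}4+\frac{\chi'(-z)}8,\qquad z\in[-1,1/2].
\]
On this interval, the density $\psi(z)=\frac38-\frac z2+\frac18\chi''(-z)$ is Lipschitz and at least $1/8$. We have $S^*(-1)=91/96$ and $S^*(1/2)=19/96$. Spread the two remaining masses uniformly over $[-2,-1]$ and $[1/2,2]$.

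For $x\in[0,1]$, $b\in[1/2,1]$ and $\gamma\in[1/4,1/2]$, only arguments in $[-1,1/2]$ occur. On this box, the second partial derivatives of $R_{b,\gamma}(x)$ in $(x,b,\gamma)$ are therefore Lipschitz.

\smallskip\noindent\emph{Property 3.} Sales have an atom $1-S^*(-bx)\ge5/96$ at $0$ and an atom $S^*(\gamma-bx)\ge19/96$ at $\gamma$. In between they have density $\psi(y-bx)\ge1/8$. All three quantities are Lipschitz in $bx$. So the chi-square divergence, which bounds the KL divergence, is at most $C(b-b')^2x^2$.

\smallskip\noindent\emph{The base curve.} Write $R_0=R_{1,1/2}$. Integration gives
\[
8R_0(x)=1-x^3+(1-x)\big(\chi(x)-\chi(x-\tfrac12)\big).
\]
The two $\chi$ terms have disjoint supports, so
\begin{equation}\label{eq:cubic}
x^3/16\le R_0(0)-R_0(x)\le3x^3/16\qquad(0\le x\le1).
\end{equation}
For small $h=2^{-i}$ and $x\in[\zeta_1h,\zeta_2h]$,
\begin{equation}\label{eq:convex}
8R_0''(x)=-6x+(1-x)\chi''(x)-2\chi'(x)\ge-12h+20h-O(h^2)\ge h .
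\end{equation}
At $(x,b,\gamma)=(0,1,1/2)$ we have $\partial_x\partial_bR=S^*(0)-S^*(1/2)=1/8$ and $\partial_x\partial_\gamma R=\psi(1/2)-S^*(1/2)=-7/96$. By continuity, there is a constant $x_0>0$ such that
\begin{equation}\label{eq:mixed}
\partial_x\partial_bR\ge\tfrac1{20},\qquad\partial_x\partial_\gamma R\le-\tfrac1{20}
\qquad\text{whenever } x,\ 1-b,\ \tfrac12-\gamma\in[0,x_0].
\end{equation}

\smallskip\noindent\emph{Property 1.} Let $b\in[1-h^3,1]$ and $\gamma\in\Gamma=[\frac12-140h^2,\frac12]$. The first two $x$-derivatives of $R_{b,\gamma}$ differ from those of $R_0$ by $O(h^2)$. By \eqref{eq:convex}, $R_{b,\gamma}$ is convex on $[\zeta_1h,\zeta_2h]$. By \eqref{eq:cubic}, there is a constant $C_1$ such that
\begin{equation}\label{eq:far}
R_{b,\gamma}(0)-R_{b,\gamma}(x)\ge x^3/16-O(h^2)\,x\ge x^3/32\qquad(x\ge C_1h).
\end{equation}
This proves Property 1 for every $\gamma\in\Gamma$. It also shows that all maximizers are below $C_1h$.

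\smallskip\noindent\emph{Creating the tie.} At $\gamma=1/2$, the derivative of $R_{\bar b,\gamma}$ differs from $R_0'$ by $O(h^3)$. So \eqref{eq:cubic} gives $R_{\bar b,\gamma}(x)<R_{\bar b,\gamma}(0)$ for all $x\ge h$.

At $\gamma=\frac12-140h^2$, \eqref{eq:mixed} shows that this derivative exceeds $R_0'$ by at least $7h^2-O(h^3)$ on $[0,3h]$. For $x\le2h$, \eqref{eq:cubic} then gives
\[
R_{\bar b,\gamma}(3h)-R_{\bar b,\gamma}(x)\ge-\tfrac{81}{16}h^3+7h^3-O(h^4)>0 .
\]
Hence the continuous function
\[
\gamma\mapsto\max_{x\le\zeta_1h}R_{\bar b,\gamma}(x)-\max_{x\ge\zeta_2h}R_{\bar b,\gamma}(x)
\]
has a zero in $\Gamma$. Choose this $\gamma$. By convexity on $[\zeta_1h,\zeta_2h]$, both maxima are global. So $R_{\bar b,\gamma}$ has maximizers $x^-\le\zeta_1h$ and $x^+\in[\zeta_2h,C_1h]$. Set $\tau=(\zeta_1+\zeta_2)h/2$.

\smallskip\noindent\emph{Property 2.} Take $h$ so small that $C_1h\le x_0$. If $b>\bar b$ and $x<\tau$, then \eqref{eq:mixed} gives
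\[
\ell_b(x)\ge R_{b,\gamma}(x^+)-R_{b,\gamma}(x)\ge\frac{(b-\bar b)(x^+-x)}{20}\ge\frac{\zeta_2-\zeta_1}{40}\,h\,(b-\bar b).
\]
If $b<\bar b$ and $\tau\le x\le x_0$, the same argument applies with $x^-$. If $x>x_0$, then \eqref{eq:far} gives $\ell_b(x)\ge x_0^3/32\ge h|b-\bar b|$ for small $h$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, Part 1}\label{app:sqrt}
We adapt the argument of \cite{br,kz} to nonnegative demand with bounded additive noise. Let $\gamma_t=3/5$ and $d_t=\frac38+b(\frac34-p_t)+N_t$, where $N_t$ has density $8\cos^2(4\pi z)$ on $[-\frac18,\frac18]$. Take $b\in\{\frac12,\frac12+\Delta\}$, with $\Delta=\eta T^{-1/4}$ and $\eta\le1/4$. Both instances satisfy Assumption~\ref{as:single} with $\kappa=1/2$.

Demand is uncensored near $p=\frac38+\frac3{16b}$, which maximizes the uncensored revenue. By concavity this price is optimal. The optimal price is thus $3/4$ in the first instance, and it is lower by an amount in $[\Delta/2,\Delta]$ in the second. We may assume that the expected regret is at most $\sqrt T$ in both. Property 2 of Lemma~\ref{lem:rev} then gives $\E\sum_t(p_t-\frac34)^2\le18\sqrt T$ in both.

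Let $\psi_0$ and $\psi_1$ be the two demand densities at a price $p$. Consider a third environment that draws demand from $(\psi_0+\psi_1)/2$ in every period. The square root of the noise density is Lipschitz, so for $i=0,1$,
\[
\mathrm{KL}\Big(\psi_i\,\Big\|\,\frac{\psi_0+\psi_1}2\Big)\le\int\frac{(\psi_0-\psi_1)^2}{2(\psi_0+\psi_1)}\le\int\big(\sqrt{\psi_0}-\sqrt{\psi_1}\big)^2\le C\Delta^2\big(p-\tfrac34\big)^2 .
\]
By data processing and the chain rule, the history of each instance has KL divergence at most $C\eta^2$ from that of the third environment. For small $\eta$, Pinsker's inequality and the triangle inequality put the two instances within total variation distance $1/2$.

In each period, the two probabilities of pricing on the wrong side of the midpoint of the optima therefore sum to at least $1/2$. Such a price loses at least $\frac18(\Delta/4)^2$. So one instance has expected regret at least $T\Delta^2/512=\eta^2\sqrt T/512$. \qed

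\end{document}
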